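# Shielding in Consumption POMDPs: Optimal Running Time under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

An exact shield for a consumption POMDP blocks precisely the actions after which the agent can no longer reach its goal almost surely without emptying its battery. We study how fast such a shield can be computed in the model of Ajdarów, Brlej, and Novotný, where the resource level, reloads, and goals are observable and cycles outside the goal have positive consumption. For $r$ reload states, $u$ other states, and capacity $\mathit{ca}$, we give a Las Vegas algorithm with expected running time
$$2^r+2^u\cdot\min\{2^r,2^u,\mathit{ca}\},$$
up to polynomial factors. Unless the randomized Strong Exponential Time Hypothesis (SETH) fails, this exponent is optimal for all fixed proportions of $r$, $u$, and $\log\mathit{ca}$, even with unit consumption. Under this hypothesis, the worst-case cost of shielding is quadratic in the number of belief supports, whereas it is linear without a resource. We also give two unconditional examples: the original shielding algorithm can take time $4^{(1-o(1))(r+u)}$, and a safe agent can need a horizon nearly quadratic in the number of belief supports.

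## 1 Introduction

A shield restricts the actions of a planning or learning agent so that a formal specification holds whatever the agent tries (Alshiekh et al. 2018). Under partial observability, a shield typically tracks the *belief support*, the set of states consistent with the history. There can be exponentially many supports, so the exponent in the running time matters for which models can be shielded.

**Shields for Consumption Models.** In a *consumption POMDP* (CoPOMDP), actions drain a battery of capacity $\mathit{ca}$ and *reload* states refill it. Ajdarów, Brlej, and Novotný (2023), henceforth ABN, considered agents that must reach a goal almost surely and never exhaust the battery. They showed that the *exact* shield for this task is a table with one threshold per support and action. They computed it by repeatedly pruning a fully observable model, and combined it with the POMCP planner.

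**Limitations of Previous Work.** ABN's Theorem 2 states a running time of $2^{|S|}$ times a polynomial, where $S$ is the state set. Its proof bounds the time by a polynomial in the size of an exponentially large model, which gives $2^{O(|S|)}$. Proposition 1 below shows that their algorithm does exceed the stated bound. The known lower bound, EXPTIME-hardness, holds already without a resource. It determines neither the exponent nor the additional cost of the resource constraint.

**Our Contribution.** We give an algorithm (Theorem 1) and a lower bound under SETH (Theorem 2) whose exponents match. The lower bound needs only the weaker hypothesis that circuit satisfiability has no exponential speed-up over exhaustive search. Under this hypothesis, and up to polynomial factors, we obtain the following.

- With $N$ belief supports, time $N^2$ suffices and time $N^{2-\eta}$ does not, for any $\eta>0$. The shield has only $N$ rows, and time $N$ suffices without a resource.
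- The bound $2^{|S|}$ stated by ABN is attainable, by a different algorithm, and its base is optimal.
- With at most $\rho n$ reload states, at most $(1-\rho)n$ other states, and unrestricted capacity, the optimal time is as follows.

| Reload fraction | $0<\rho\le\frac12$ | $\frac12\le\rho\le\frac23$ | $\frac23\le\rho<1$ |
|---|---|---|---|
| Time | $2^{n}$ | $2^{2(1-\rho)n}$ | $2^{\rho n}$ |

Without any hypothesis, the same exponents give the worst-case horizon a safe agent needs to have any chance of reaching the goal (Theorem 3).

**Outline of Techniques.** For the lower bound, we split the inputs of a circuit into two blocks $x$ and $y$. A support stores one block at a time. While it stores $y$, the value $x$ survives only in the battery level. The battery can enforce only inequalities, but considering the least $x$ that a policy ever uses turns these into equalities.

The algorithm searches for reload supports from which the goal is not safely reachable. It avoids computing all connections between them. Instead it finds up to $j$ connections from each starting point, doubles $j$ when this yields no progress, and charges the work to the supports it eliminates.

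**Related Work.** Blahoudek et al. (2020) solved fully observable consumption MDPs in polynomial time. EXPTIME-completeness is known for almost-sure reachability in POMDPs (Chatterjee, Doyen, and Henzinger 2010), also with energy constraints (Brázdil et al. 2016). Safety with unit consumption is closely related to bounded liveness, for which Chatterjee et al. (2021) give algorithms on explicit graphs. Conditional quadratic lower bounds are known for explicit games and MDPs with many target sets (Chatterjee et al. 2016, 2018). We know of no earlier tight exponent for CoPOMDPs.

Several of our ingredients come from earlier work. Splitting a satisfiability instance into two blocks follows Williams (2005), and hardness through simulation in knowledge sets goes back to Reif (1984). Tokens are taken from ABN, who build on Baier, Bertrand, and Größer (2008). The doubling scheme adapts hierarchical sparsification (Henzinger, King, and Warnow 1999; Chatterjee and Henzinger 2014). Chatterjee et al. (2019) applied decremental graph algorithms to ordinary MDPs. Dijkstra's algorithm with several labels per vertex is folklore.

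## 2 Preliminaries

Logarithms are binary. The notation $O^*$ hides factors polynomial in the encoding size of the model, with numbers written in binary.

**Definition 1 (CoPOMDP).** A CoPOMDP is a tuple $\mathcal C=(S,A,\delta,\mathcal Z,\mathcal O,C,R,\mathit{ca})$ with a goal set $G\subseteq S\setminus R$. The sets $S,A,\mathcal Z$ of states, actions, and observations are finite. Playing $a$ in $s$ leads to a state $t\sim\delta(s,a)$, which emits an observation drawn from $\mathcal O(t)$. The resource level changes from $\ell\in\{0,\dots,\mathit{ca}\}$ to $\hat\ell-C(s,a)$, where $C(s,a)\in\mathbb N$, and $\hat\ell=\mathit{ca}$ if $s\in R$ and $\hat\ell=\ell$ otherwise. A negative result means *exhaustion*.

States outside $R\cup G$ are *ordinary*. We put $r=|R|$ and $u=|S\setminus R|$. Given an initial distribution and level, a policy is *safe* if exhaustion has probability zero. It is a *goal* policy if it reaches $G$ almost surely. The model is *feasible* if it has a safe goal policy.

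**Assumptions.** We keep ABN's assumptions throughout. The agent sees its level. Each observation determines whether the current state is a reload, goal, or ordinary state. Goal states are absorbing and consume nothing. Every cycle of states outside $G$ has positive consumption.

**Belief Supports.** A *support* is a nonempty set of states that can emit a common observation. Let $P$ and $M$ be the numbers of reload and ordinary supports, and let $N=P+M$. Then $P<2^r$ and $M<2^u$. We assume $N\geq1$.

A *move* $B\xrightarrow{a,c}B'$ exists if, for some observation $o$,
$$B'=\{t\mid \mathcal O(t)(o)>0,\ \exists s\in B:\ C(s,a)=c,\ \delta(s,a)(t)>0\}\neq\emptyset .$$
Until exhaustion, moves are exactly the positive-probability updates of the belief support, because the level reveals $c$. A sequence of moves lifts backwards to a path of states with the same consumptions. Hence:

$(\ast)$ Any $|S|$ consecutive moves between non-goal supports consume at least one unit.

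**Exact Shields.** A pair $(B,\ell)$ is *winning* if a safe goal policy exists when the belief support is $B$ and the level is $\ell$. The *threshold level* $\theta(B)$ is the least such $\ell$, or $\infty$ if there is none. By ABN's Lemma 1, the exact shield enables $a$ at $(B,\ell)$ if and only if
$$\hat\ell\ge c+\theta(B')\quad\text{for every move }B\xrightarrow{a,c}B'.$$
Its table can therefore be obtained from $\theta$ in time $O^*(N)$.

**Hardness Hypothesis.** The *Circuit-SAT hypothesis* says that for no $\eta>0$ can a bounded-error randomized algorithm decide satisfiability of circuits $\varphi$ with $v$ inputs in time $2^{(1-\eta)v}\,\mathrm{poly}(|\varphi|)$. It follows from the randomized form of SETH (Impagliazzo and Paturi 2001), since CNF formulas are circuits.

## 3 The Complexity of Exact Shields

**Theorem 1.** *A Las Vegas algorithm computes the exact shield in expected time*
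$$O^*\big(P+M\cdot\min\{P+1,\,M,\,\mathit{ca}\}\big).$$
*This is $O^*(2^r+2^u\min\{2^r,2^u,\mathit{ca}\})$, and hence $O^*(2^{|S|})$. A deterministic algorithm achieves these bounds with an additional factor $2^{o(|S|)}$.*

Fix rationals $\alpha,\beta,\gamma>0$ and put
$$n(\mathcal C)=\max\Big\{\frac r\alpha,\frac u\beta,\frac{\log \mathit{ca}}\gamma\Big\},\qquad E=\max\big\{\alpha,\ \beta+\min\{\alpha,\beta,\gamma\}\big\}.$$
Theorem 1 gives time $O^*(2^{E\,n(\mathcal C)})$. Our lower bound matches it.

**Theorem 2.** *Assume the Circuit-SAT hypothesis. For all rationals $\alpha,\beta,\gamma>0$ and all $\eta>0$, no bounded-error algorithm decides feasibility in time $O^*(2^{(E-\eta)n(\mathcal C)})$. This holds even with six observations and unit consumption outside the goal. It also holds for deciding whether a safe policy exists, and for deciding whether the exact shield enables one given action at a history of length zero.*

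The last clause covers shields that are evaluated on demand. Let $k$ be the largest number of states that can emit one observation, so that $N\le|\mathcal Z|2^k$. For $\alpha=\beta=\gamma=1$ we have $E=2$, $N\le 2^{n(\mathcal C)+1}$, $k\le n(\mathcal C)$, and $|S|\le2n(\mathcal C)$. This gives the following.

**Corollary 1.** *Exact shields can be computed in expected time $O^*(N^2)$, $O^*(4^k)$, and $O^*(2^{|S|})$. Under the Circuit-SAT hypothesis, none of $O^*(N^{2-\eta})$, $O^*((4-\eta)^k)$, and $O^*((2-\eta)^{|S|})$ is attainable for $0<\eta<1$.*

A POMDP without a resource corresponds to making every non-goal state a reload. Then $M=0$, and Theorem 1 gives time $O^*(N)$, hence $O^*(2^k)$.

## 4 Constructing Hard CoPOMDPs

**Register Programs.** We describe the hard models by programs with two modes, *dock* and *road*. Each mode has a set of registers with explicitly listed finite domains. A register may belong to both modes. A *position* consists of a mode, values of that mode's registers, and a coin bit.

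A *command* has a source mode and a *guard*, which is a conjunction of conditions "register = constant" and "coin = constant". It is *applicable* at the positions of its source mode that satisfy the guard. A *final* command ends the run in the goal. Any other command has a target mode. It sets each register of that mode to a constant or, if the register also belongs to the source mode, may keep its value. The coin is then tossed anew. A non-final command may be declared *lucky*, in which case it ends the run in the goal with probability $1/2$.

For a register $i$ with domain $D_i$, let $b_i$ be the least $b\geq1$ with $\binom b{\lceil b/2\rceil}\ge|D_i|$.

**Lemma 1.** *Given a program, an initial mode and register values, and a capacity, one can construct in polynomial time a CoPOMDP with six observations, unit consumption outside the goal, and*
$$r=2+\sum_{i\text{ in dock}}b_i,\qquad u=4+\sum_{i\text{ in road}}b_i .$$
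*Its actions are the commands. Each position is encoded by a support, which is a reload support exactly for dock positions. Under an applicable command, the successor supports encode exactly the possible outcomes in the program. Any other command leads to exhaustion with positive probability.*

**Counters.** To store numbers of $O(v)$ bits, we split them into digits of $w=\lceil\log v\rceil$ bits, one register per digit. Bit lengths are rounded up to multiples of $w$. Since $\binom b{\lceil b/2\rceil}\ge2^b/(b+1)$, a digit needs $w+O(\log w)$ states. A $p$-bit number thus needs $p+o(v)$ states.

An increment takes one step. For each digit and each of its non-maximal values there is a command. Its guard checks that value and checks that all lower digits are maximal. It raises the digit and clears the lower ones. This requires only $\mathrm{poly}(v)$ commands.

**The Reduction.** Let $\varphi(x,y)$ be a circuit, where $x$ has $p$ bits, $y$ has $q$ bits, and $p\le q$. Dummy inputs make $p$ and $q$ multiples of $w$. At polynomial cost, we push negations to the inputs and add dummy gates. We may then assume that $\varphi$ consists of binary AND and OR gates over literals, with exactly $h\geq1$ gates on every path from the output to a literal.

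The road mode has a control register and $q/w$ digits. The dock mode has only the lowest $p/w$ of these digits. Let $z$ be the number that these shared digits hold, and let $T=2^p$. The run starts in the dock with $z=T-1$. The control register enforces the following phases.

1. *Leave.* A lucky command enters the road mode, keeps $z$, and clears the other digits.
2. *Drain.* The number $z$ is incremented until it equals $T-1$. One more command starts the next phase.
3. *Pick.* In $q/w$ steps, the agent overwrites the digits with a string $y$ of its choice. The last of these steps sets the control to the output gate.
4. *Evaluate.* In $h$ steps, the control descends to a literal. The agent selects the child of an OR gate, and the coin selects the child of an AND gate.
5. *Test.* At a $y$-literal, the only commands are final, and they require the literal to be true. At an $x$-literal $\lambda$, one command clears the digits and starts the next phase, retaining $\lambda$ in the control register.
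6. *Return.* The agent may increment $z$ while $z<T-1$. Whenever $z$ satisfies $\lambda$, it may instead enter the dock, keeping $z$.

A literal depends on a single digit, so polynomially many commands suffice. Set
$$\mathit{ca}=T+q/w+h+3 .$$
A trip from dock value $x$ to dock value $x'$ consumes
$$1+(T-1-x)+1+q/w+h+1+x'+1=\mathit{ca}+x'-x. \tag{1}$$
It therefore avoids exhaustion exactly when $x'\le x$.

**Lemma 2.** *If $\varphi$ is satisfiable, this CoPOMDP has a safe goal policy. Otherwise it has no safe policy.*

For $p=q$, the model has only $2^{p+o(p)}\mathrm{poly}(|\varphi|)$ supports, yet it decides satisfiability on $2p$ inputs. Varying the split gives the term $\beta+\min\{\alpha,\beta,\gamma\}$ in Theorem 2.

## 5 Computing Exact Shields

**Tokens, Entries, and Exits.** A *token* is a pair $(B,s)$ with $s\in B$. A *token move* $(B,s)\xrightarrow{a,c}(B',t)$ requires $B\xrightarrow{a,c}B'$, $C(s,a)=c$, and $\delta(s,a)(t)>0$. All tokens of goal supports are identified with one vertex $\top$.

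An *exit* is a reload support that is a successor of an ordinary support. Let $e$ be the number of tokens of exits, so $e=O^*(\min\{P,M\})$. An *entry* is a pair $(\tau,\mathit{ca}-c)$ such that a token move of consumption $c\le\mathit{ca}$ leads from a reload token to the ordinary token $\tau$. There are $O^*(M)$ entries, because $c$ takes at most $|S||A|$ values.

**The Reload Graph.** Let $X$ be a set of reload supports. Put $f_X=0$ on $X$ and on goal supports, and $f_X=\infty$ on the other reload supports.

For ordinary $B$, consider the game in which the agent chooses actions and an opponent chooses moves. Let $f_X(B)$ be the least worst-case consumption with which the agent can force the play out of the ordinary supports and directly into $X$ or a goal support. Define
$$g_X(B,a)=\max\{c+f_X(B')\mid B\xrightarrow{a,c}B'\}.$$
On ordinary supports, $f_X(B)=\min_a g_X(B,a)$. These values depend only on which exits belong to $X$. Knuth's (1977) generalization of Dijkstra's algorithm computes such min–max distances with nonnegative weights in near-linear time, which here is $O^*(M)$.

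Consider a path of token moves that starts at an ordinary token $\tau$ and stops at its first non-ordinary token. It is *admissible from level $\ell$* if, whenever it uses action $a$ at support $B$, the remaining level is at least $g_X(B,a)$. Let $L_X(\tau,\ell)$ be the set of endpoints of such paths. Each endpoint is $\top$ or a token of an exit in $X$.

**Definition 2.** The graph $H_X$ has as vertices all reload tokens, all entries, and $\top$. It has two kinds of edges.

- For $B\in X$ and $a$ with $g_X(B,a)\le\mathit{ca}$, each token move $(B,s)\xrightarrow{a,c}\tau$ gives an edge labelled $(B,a)$. It leads from $(B,s)$ to the entry $(\tau,\mathit{ca}-c)$ if $\tau$ is ordinary, and to $\tau$ otherwise.
- Each entry $\xi$ has an edge to every element of $L_X(\xi)$.

The set $X$ is *good* if every token of every support in $X$ reaches $\top$ in $H_X$.

If $X\subseteq Y$, then $f_Y\le f_X$, and so $H_X\subseteq H_Y$. Let $X^*$ be the set of reload supports with a finite threshold level.

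**Lemma 3.** *The set $X^*$ is good and contains every good set. Moreover, $\theta(B)=f_{X^*}(B)$ if this value is at most $\mathit{ca}$, and $\theta(B)=\infty$ otherwise.*

Recomputing $H_X$ after each change of $X$ would be too slow. However, its entries of small out-degree can be found quickly.

**Lemma 4.** *For $j\ge1$, one can find all entries $\xi$ with $|L_X(\xi)|<j$, together with their sets $L_X(\xi)$, in time $O^*(jM)$.*

**The Algorithm.** We maintain a supergraph $D$ of $H_X$ under edge deletions. Initially, $D$ has the labelled edge of every token move that leaves a reload token and consumes at most $\mathit{ca}$. It also has edges from every entry to $\top$ and to every exit token.

The procedure CLEAN applies the following rules until neither changes anything.

- **(C1)** If $B\notin X$ or $g_X(B,a)>\mathit{ca}$, delete the edges labelled $(B,a)$.
- **(C2)** If a token of some $B\in X$ does not reach $\top$ in $D$, remove $B$ from $X$.

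> **Algorithm A.**
> 1. Let $X$ be the set of all reload supports. Run CLEAN and set $j=1$.
> 2. (*$j$-probe*) For every entry $\xi$ with $|L_X(\xi)|<j$, delete its edges to vertices outside $L_X(\xi)$.
> 3. Run CLEAN. If it removed an exit, set $j=1$ and go to step 2.
> 4. If $j\le e+1$, double $j$ and go to step 2. Otherwise return $X$.

**Lemma 5.** *Algorithm A returns $X^*$. The values of $j$ over all its probes sum to $O(e+1)$.*

The appendix implements Algorithm A in expected time $O^*(P+M(e+1))$. For small capacities, we instead attach the level to each ordinary support, which costs $O^*(P+M\cdot\mathit{ca})$. By Theorem 2, this simple unfolding has the conditionally optimal exponent when $\gamma\le\min\{\alpha,\beta\}$.

## 6 Pruning and Shielded POMCP

The results of this section need no hardness hypothesis.

**Iterated Pruning.** ABN's Algorithm 1 works on tuples consisting of a support and a guessed state, where the guess may be empty. A tuple counts as a goal if its support lies in $G$. Each iteration scans the reload tuples and finds those from which no safe policy reaches the goal with positive probability. It then withdraws reload status from all tuples with the same support.

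**Proposition 1.** *There are CoPOMDPs of encoding size $\mathrm{poly}(|S|)$, with unit consumption outside the goal, on which ABN's Algorithm 1 takes time at least $4^{(1-o(1))|S|}$.*

**Decision Horizon.** ABN's Theorem 3 shows that shielded POMCP converges to an optimal action for a given finite horizon. The next theorem determines how long this horizon may have to be before it contains any successful run.

**Theorem 3.** *In every feasible CoPOMDP, some safe goal policy reaches $G$ with positive probability within $O^*(P+M\min\{P+1,M\})$ steps.*

*Conversely, let $\alpha,\beta>0$ and $F=\max\{\alpha,\beta+\min\{\alpha,\beta\}\}$. There are feasible CoPOMDPs of encoding size $\mathrm{poly}(n)$, with $r\le\alpha n+o(n)$ and $u\le\beta n+o(n)$, in which every safe policy has probability zero of reaching $G$ within $2^{Fn-o(n)}$ steps.*

For $\alpha=\beta$, the required horizon is $N^{2-o(1)}$.

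## 7 Conclusion

Under SETH, we have determined the exponent of exact shielding in terms of the number of reload states, the number of other states, and the capacity. A resource constraint squares the worst-case dependence on the number of belief supports. Our hard instances use polynomially many actions, and we leave open whether the same exponents hold for a fixed number of actions.

# Technical Appendix

## A Proof of Lemma 1

*States.* For each mode and each of its registers $i$, take a block of $b_i$ states. Give the values of $i$ distinct *codewords*, which are subsets of the block of size $\lceil b_i/2\rceil$. A shared register uses the same code in both of its blocks. Add two coin states per mode, a goal state, and an absorbing ordinary *sink*. The reload states are the states of the dock mode. Outside the goal every action consumes one unit, so entering the sink leads to exhaustion.

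*Observations.* The goal and the sink each have their own observation. Each mode $m$ has two observations, $(m,0)$ and $(m,1)$. Its block states emit each with probability $1/2$, and its coin state $d\in\{0,1\}$ emits only $(m,d)$.

A position is encoded by the union of its codewords and its coin state. The initial distribution is uniform on the initial codewords and both coin states of the initial mode. The first observation therefore yields an encoded position.

*Transitions.* A block or coin state *rejects* a command $a$ in three cases:

- it lies outside the source mode;
- it lies in the block of a guarded register, outside the required codeword;
- it is a coin state excluded by the guard.

Rejecting states move to the sink. If $a$ is final, all other block and coin states move to the goal.

If $a$ is not final, let $F_a$ consist of both coin states of the target mode and the codewords of all constants that $a$ assigns. A non-rejecting state $s$ moves uniformly into $F_a$, extended by the copy of $s$ in the target mode if $s$ belongs to a kept register. If $a$ is lucky, then with probability $1/2$ the state moves to the goal instead.

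*Correctness.* No codeword of a register contains another. Hence an encoded position contains a state rejecting $a$ exactly when $a$ is not applicable. In that case the sink is reached with positive probability.

If $a$ is applicable and final, the only successor is the goal. If it is applicable and non-final, the non-goal successor states are exactly the codewords of the new register values and both coin states. Each of the two observations of the target mode has positive probability and eliminates one coin state. The level eliminates no state, since all consumptions are equal. The resulting supports thus encode the two possible next positions. ∎

## B Proof of Lemma 2

Suppose $\varphi(x^*,y^*)=1$. Let the agent always pick $y^*$ and select, at OR gates, a child that is true under $(x^*,y^*)$. The descent then ends at a true literal. At a $y$-literal the agent finishes, having used at most $T+q/w+h+2<\mathit{ca}$ units since leaving the dock. At an $x$-literal it docks with value $x^*$.

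Every trip starts from a value at least $x^*$, so this policy is safe by (1). Trips have bounded length, and each departure reaches the goal with probability $1/2$. The policy is therefore a goal policy.

Conversely, let $\pi$ be safe. By Lemma 1 it plays only applicable commands. Let $x$ be the least dock value that occurs under $\pi$ with positive probability. Fix a positive-probability history ending at that value. Extend it with positive probability, avoiding the goal, to the end of Pick. Let $y$ be the string picked.

Assume $\varphi(x,y)=0$. Both children of a false OR gate are false. At a false AND gate, the newly tossed coin selects a false child with positive probability. So with positive probability the descent ends at a literal $\lambda$ that is false under $(x,y)$.

If $\lambda$ is a $y$-literal, no command is applicable, which contradicts safety. If $\lambda$ is an $x$-literal, only finitely many increments are possible, so $\pi$ must dock at some $x'$ satisfying $\lambda$. Then $x'\ne x$, and the minimality of $x$ gives $x'>x$. By (1) the resource is exhausted, again a contradiction. Hence $\varphi(x,y)=1$. ∎

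## C Proof of Theorem 2

Let $\varphi$ have $v\le|\varphi|$ inputs, and let $\mu=\min\{\alpha,\beta,\gamma\}$. We construct in polynomial time a model $\mathcal C$ that satisfies the conclusion of Lemma 2 and has
$$n(\mathcal C)\le v/E+o(v)+O(\log|\varphi|). \tag{2}$$

*Case $E=\beta+\mu$.* Put $\lfloor\mu v/E\rfloor$ inputs into $x$ and the rest into $y$. Since $\mu\le\beta$, we have $p\le q$. The control register has $\mathrm{poly}(|\varphi|)$ values, so it needs $O(\log|\varphi|)$ states. Up to additive terms $o(v)+O(\log|\varphi|)$, the model of Section 4 has
$$r\le\mu v/E,\qquad u\le\beta v/E,\qquad\log\mathit{ca}\le\mu v/E .$$
As $\mu\le\alpha$ and $\mu\le\gamma$, this gives (2).

*Case $E=\alpha$.* Put all inputs into $y$. Run only Pick, Evaluate, and Test, with all registers in the dock mode and $\mathit{ca}=1$. Applicable commands never exhaust the resource. If $\varphi$ is satisfiable, the agent picks a satisfying assignment and surely finishes. Otherwise every policy, with positive probability, plays an inapplicable command, at the latest on reaching a false literal. Here $r\le v+o(v)+O(\log|\varphi|)$ and $u=4$, which gives (2).

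In both cases, satisfiability is equivalent to feasibility and to the existence of a safe policy. We can also make one fixed command the only applicable first command. In the first case this is Leave, and in the second we add a start command. Satisfiability is then equivalent to the exact shield enabling that command initially.

Suppose one of these questions could be decided in time $O^*(2^{(E-\eta)n(\mathcal C)})$, where we may assume $\eta<E$. By (2), satisfiability would be decidable in time $2^{(1-\eta/E)v+o(v)}\mathrm{poly}(|\varphi|)$, contradicting the hypothesis. ∎

## D Proof of Lemma 3

*Good sets are winning.* Let $X$ be good. Let $\pi_X$ choose, at $(B,\ell)$, uniformly among the actions with $g_X(B,a)\le\hat\ell$. Suppose $f_X(B)\le\ell\le\mathit{ca}$ and $B$ is not a goal support. Then such an action exists. For ordinary $B$ this follows from $f_X(B)=\min_a g_X(B,a)$. For reload $B$ we have $B\in X$, and its tokens have outgoing edges in $H_X$.

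Every resulting move preserves the inequality $f_X(B)\le\ell$. Hence $\pi_X$ is safe and visits no reload support outside $X$.

Under $\pi_X$, the triples (support, state, level) form a finite Markov chain. By $(\ast)$ and safety, the chain cannot stay among ordinary supports forever. From a token of $X$, a path to $\top$ in $H_X$ expands into token moves that the chain follows with positive probability. So the goal is reachable from every reachable triple, and it is reached almost surely. Thus
$$f_X(B)\le\ell\le\mathit{ca}\ \Longrightarrow\ (B,\ell)\text{ is winning}. \tag{3}$$
In particular, $X\subseteq X^*$.

*Winning pairs satisfy the reverse inequality.* Let $\pi$ be a safe goal policy from $(B,\ell)$. Every pair that it visits with positive probability is winning, so it visits no reload support outside $X^*$. At each history, fix one action that $\pi$ plays with positive probability. All moves under that action have positive probability.

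By safety and $(\ast)$, the resulting strategy forces the play from an ordinary $B$ into $X^*$ or the goal, consuming at most $\ell$. Hence $f_{X^*}(B)\le\ell$ for every winning pair. For non-ordinary $B$ this holds by definition.

*The set $X^*$ is good.* Let a safe goal policy play $a$ at $(B,\ell)$ with positive probability. All successor pairs are winning, so $g_{X^*}(B,a)\le\hat\ell$ by the previous paragraph.

Now take $B\in X^*$, $s\in B$, and a safe goal policy from $B$. Some trajectory from $s$ to $G$ has positive probability under it. Cutting this trajectory at its reload tokens gives a path from $(B,s)$ to $\top$ in $H_{X^*}$. So $X^*$ is good, and (3) with $X=X^*$ completes the formula for $\theta$. ∎

## E Proof of Lemma 4

Compute $f_X$ on the ordinary supports. Use a priority queue of triples (key, token, label). Initially it holds $(0,d,d)$ for $d=\top$ and for each token $d$ of an exit in $X$.

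Repeatedly extract a triple $(\kappa,\tau',d)$ of least key. Discard it if $\tau'$ has already accepted $d$ or has accepted $j$ labels. Otherwise $\tau'$ *accepts* $d$ with key $\kappa$. Then, for each token move $(B,s)\xrightarrow{a,c}\tau'$ with $B$ ordinary, insert
$$\big(\max\{g_X(B,a),\,c+\kappa\},\ (B,s),\ d\big),$$
provided its key is at most $\mathit{ca}$. Inserted keys are at least $\kappa$, so keys are extracted in nondecreasing order. Each token move causes at most $j$ insertions, which gives time $O^*(jM)$.

For $0\le\ell\le\mathit{ca}$, let $K(\tau,\ell)$ be the set of labels that $\tau$ accepts with key at most $\ell$. Induction on the order of acceptance gives $K(\tau,\ell)\subseteq L_X(\tau,\ell)$ for ordinary $\tau$.

We claim that if an admissible path leads from $(\tau,\ell)$ to $d$, then $d\in K(\tau,\ell)$ or $|K(\tau,\ell)|=j$. We use induction on its length. The empty path at $d$ is the base case.

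Let the first move be $\tau\xrightarrow{a,c}\tau'$. By admissibility, every label in $K(\tau',\ell-c)$ is inserted for $\tau$ with key at most $\ell$. When it is extracted, it is accepted, or was accepted earlier, or $\tau$ already has $j$ labels with keys at most $\ell$. So either $K(\tau,\ell)\supseteq K(\tau',\ell-c)$ or $|K(\tau,\ell)|=j$. The induction hypothesis now gives the claim.

Consequently $|L_X(\xi)|<j$ if and only if $|K(\xi)|<j$, and in that case the two sets are equal. Reading them off for all $O^*(M)$ entries takes time $O^*(jM)$. ∎

## F Proof of Lemma 5

**Invariant.** *At all times, $X\supseteq X^*$ and $D\supseteq H_X$.*

This holds initially. Probes and (C1) delete only edges outside the current $H_X$, and $H_X$ shrinks with $X$. Since $D\supseteq H_X\supseteq H_{X^*}$ and $X^*$ is good, (C2) never removes a member of $X^*$.

**Claim.** *If the call to CLEAN after a $j$-probe removes an exit, then the exits that it removes have at least $j/2$ tokens in total.*

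This is immediate for $j=1$. For $j\ge2$, the previous probe had parameter $j/2$, and no exit was removed after it. Both probes therefore see the same sets $L_X(\xi)$. It follows that the $j$-probe deletes edges only at entries with $j/2\le|L_X(\xi)|<j$.

Before the $j$-probe, neither rule could change anything. The probe leaves $X$ unchanged, so the first rule to act after it is (C2). Hence, immediately after the probe, some token $\tau$ of $X$ has lost all its paths to $\top$.

Take such a path from before the probe, and let $\xi$ be the tail of its first deleted edge. Then $|L_X(\xi)|\ge j/2$. The token $\tau$ still reaches $\xi$, and by the invariant $\xi$ still has edges to all of $L_X(\xi)$. So no element of $L_X(\xi)$ is $\top$ or reaches $\top$. These elements are tokens of exits in $X$, and (C2) removes all those exits. This proves the claim.

Group the probes into runs $1,2,4,\dots,j$ between resets. The parameters in one run sum to less than $2j$. By the claim, the runs that end with the removal of an exit contribute at most $4e$ in total. There is one further run, and it ends with $j\le2(e+1)$. So the algorithm terminates, and the total is $O(e+1)$.

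In the last probe, $j>e+1\ge|L_X(\xi)|$ for every entry $\xi$. Each entry is thus left with exactly its edges to $L_X(\xi)$. No exit is removed afterwards, so these sets do not change. Together with (C1), this gives $D=H_X$ at termination. By (C2), $X$ is good. Lemma 3 and the invariant yield $X=X^*$. ∎

## G Proof of Theorem 1

We use two results on a directed graph with at most $m$ vertices and edges that undergoes edge deletions.

- Reachability from a fixed vertex can be maintained in total expected time $O(m\log^4m)$, with constant query time. Deletions may depend on earlier answers (Bernstein, Probst, and Wulff-Nilsen 2019, Theorem 1.1).
- The reachable set can be maintained deterministically in total time $m\cdot\exp(O((\log m)^{5/6}\log\log m))$ (van den Brand et al. 2024, Corollary 1.9).

We apply them to the reverse of $D$, treating parallel edges by counting multiplicities. The non-goal supports and their moves can be enumerated in time $O^*(N)$, one observation at a time. The graph $D$ has size $O^*(P+M(e+1))$.

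*Rule (C2).* One graph search finds the vertices that initially do not reach $\top$. After each edge deletion, we query the tail of the deleted edge. If it has just become disconnected from $\top$, we search backwards from it, continuing only through newly disconnected vertices.

This finds every newly disconnected vertex. Indeed, its former simple path to $\top$ used the deleted edge, and all vertices before that edge on the path are newly disconnected too. The incoming edges of each vertex are scanned once overall, so the number of queries is linear in the size of $D$.

*Rule (C1).* The labelled edges of a removed support are deleted directly. For each pair $(B',c)$, we also store the list of labels $(B,a)$ with $B$ a reload support and $B\xrightarrow{a,c}B'$. We process this list once, when $c+f_X(B')>\mathit{ca}$ first holds.

After initialization, this can happen for a reload support $B'$ only when $B'$ leaves $X$. For ordinary $B'$, it can happen only when an exit leaves $X$. On each of these at most $e$ occasions, we recompute $f_X$ on the ordinary supports and scan their $O^*(M)$ pairs.

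*Probes.* By Lemmas 4 and 5, all probes together cost $O^*(M(e+1))$.

Algorithm A therefore runs in expected time
$$O^*(P+M(e+1))=O^*(P+M\min\{P+1,M\}),$$
and Lemma 3 then gives $\theta$.

*Small capacity.* If $\mathit{ca}<\min\{P+1,M\}$, take as *nodes* the reload supports and the pairs $(B,\ell)$ with $B$ ordinary and $0\le\ell\le\mathit{ca}$. Build the graph of token moves between nodes and $\top$, omitting moves that exhaust the resource. Its size is $O^*(P+M\cdot\mathit{ca})$. Apply two rules until neither changes anything:

- delete the edges of an action at a node if the node is removed, or if some move under that action exhausts the resource or enters a removed node;
- remove a node if one of its tokens does not reach $\top$.

A safe goal policy uses only actions whose outcomes are all winning, and it provides a path to $\top$ from each token. So no winning node is ever removed. Conversely, playing uniformly among the surviving actions is safe. It induces a finite Markov chain in which the goal is always reachable. The surviving nodes are thus exactly the winning ones, which gives $\theta$. With predecessor lists and the implementation of (C2) above, the expected time is $O^*(P+M\cdot\mathit{ca})$.

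In both cases the graph has size $O^*(2^{|S|})$. Using the deterministic data structure therefore costs an additional factor $2^{o(|S|)}$, up to a polynomial. ∎

## H Proof of Proposition 1

Take a program that stays in the dock mode, with a $v$-bit counter $z$ and $\mathit{ca}=1$. Its commands are a *wait* command, which keeps $z$, and lucky increments. Lemma 1 gives a model with $|S|=v+o(v)$ and encoding size $\mathrm{poly}(v)$.

We claim that, among the supports encoding positions, iteration $i\le2^v$ withdraws reload status from exactly those with $z=2^v-i$. Assume this for all earlier iterations.

- If $z>2^v-i$, the support is no longer a reload. Every action can lead to the sink or to another such support, so no safe policy exists.
- If $z=2^v-i$, only waiting is safe. The goal cannot be reached safely, and reload status is withdrawn.
- If $z<2^v-i$, incrementing once and then waiting forever is safe. It reaches the goal with positive probability whatever the guess, so reload status is kept.

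There are thus at least $2^v$ iterations, and the $i$-th scans at least $2^v-i+1$ reload tuples. The total time is $\Omega(4^v)$. ∎

## I Proof of Theorem 3

*Upper bound.* Use the safe goal policy $\pi_{X^*}$ from Appendix D. An admissible path can be chosen without repeated tokens, since cutting out a cycle does not lower any later level. It then has at most $|S|M$ moves.

From an initial non-goal token, at most one such path leads to $\top$ or to a token of $X^*$. From there, follow a simple path to $\top$ in $H_{X^*}$. It has at most $|S|P$ labelled edges. It has at most $e+1$ edges leaving entries, since these end in distinct exit tokens or in $\top$. Expanding them gives a positive-probability run of length at most $|S|(P+M(e+2))$.

*Lower bound.* If $F=\alpha$, use a counter with about $\alpha n$ bits in the dock mode, with $\mathit{ca}=1$. It starts at zero and can only be incremented. The only final command requires the maximal value, and no command is lucky. This model is feasible, and reaching the goal safely takes $2^{\alpha n-o(n)}$ steps.

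Otherwise, round $\min\{\alpha,\beta\}n$ and $\beta n$ up to bit lengths $p\le q$, and let $T=2^p$. Modify the program of Section 4 as follows.

- Leave is not lucky, and the last command of Drain clears all digits.
- Pick, Evaluate, and Test are replaced by $2^q-1$ increments of the whole $q$-bit number, followed by one command that clears it.
- Return allows docking at any value.
- The run starts at dock value $0$. The only final command requires dock value $T-1$.

A trip from $x$ to $x'$ now takes $T+2^q+2+x'-x$ steps, which exceeds $2^q$. With $\mathit{ca}=T+2^q+3$, it avoids exhaustion exactly when $x'\le x+1$. The model is therefore feasible, and every successful run of a safe policy makes at least $T-1$ trips. Its length is at least $(2^p-1)2^q\ge2^{Fn-o(n)}$. Lemma 1 gives $r\le\alpha n+o(n)$ and $u\le\beta n+o(n)$. ∎
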